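\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode,booktabs,cite}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Preconditioned Stochastic MGDA: Optimal Rates for Every Batch Schedule with Per-Iterate Conflict Avoidance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multi-objective learning (MOL) trains one model on $M$ objectives. The multi-gradient descent algorithm (MGDA) follows a conflict-avoidant (CA) direction, whose mini-batch version is biased. For the MoRe method of Huang and Chen~\cite{more}, this bias leaves a term of order $M\sigma^2/B$ in the stationarity bound at batch size $B$ and variance $\sigma^2$, however small the step size. Their $\cO(M\log T/T)$ rate therefore uses linearly growing batches, and their per-iterate CA guarantee covers only $M=2$. We remove this noise floor under the same assumptions, without momentum or any other memory. Our Multi-objective Preconditioned (MoPre) method encodes the estimated CA direction in a positive definite matrix and applies that matrix to an independent scalarized gradient. Up to an absolute constant, it obeys the bound of single-objective stochastic gradient descent, with no dependence on $M$. For batches of order $t^\gamma$, $0\le\gamma\le1$, the rate improves from $\widetilde\cO(MT^{-\gamma})$ to $\cO(T^{-(1+\gamma)/2})$. For every batch schedule, the rate is optimal among zero-respecting methods. The same iterates have mean-square CA error $\cO(\sqrt{\log M/B})$ at each iteration, for every $M$ and $B\gtrsim\log M$, and no rule based on one batch does better.
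\end{abstract}

\section{Introduction}
Many learning systems must serve several criteria with a single set of parameters. Multi-task learning~\cite{sener} is the standard example of such multi-objective learning (MOL).

We study the empirical problem. Given data $S=(z_1,\dots,z_n)$ and differentiable losses $f_{z,m}:\R^p\to\R$ for $m\in[M]=\{1,\dots,M\}$, $M\ge2$, put $f_{S,m}=n^{-1}\sum_i f_{z_i,m}$. The problem is
\begin{equation}
\min_{x\in\R^p}F_S(x)\coloneqq\bigl(f_{S,1}(x),\dots,f_{S,M}(x)\bigr)^\top .
\end{equation}
An algorithm is judged on two counts. It should drive the squared Pareto-stationarity measure $R_S$ to zero, and each of its updates should be close to the conflict-avoidant (CA) direction of MGDA~\cite{fliege,desideri}. Stochastic gradient descent (SGD) on a fixed linear scalarization (LS) achieves the first goal and ignores the second.

Solving the MGDA subproblem on a mini-batch addresses the second goal, but the resulting bias harms the first. For their MoRe method, with step size $\alpha\le1/(2L)$ and batch sizes $B_t$, Huang and Chen~\cite[Thm.~1]{more} prove
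\begin{equation}\label{eq:more}
\E\Bigl[\min_{t<T}R_S(x_t)\Bigr]\le\frac{8\Delta_0}{\alpha T}+\frac{6M\sigma^2}{T}\sum_{t<T}\frac1{B_t}.
\end{equation}
Here $L$ is the smoothness constant, $\Delta_0$ the initial LS gap and $\sigma^2$ the gradient variance. The last term grows with $M$ and does not shrink with $\alpha$. We show that it is not a necessary price of conflict avoidance. A different use of the same batch replaces $6M$ in~\eqref{eq:more} by $12L\alpha$, while estimating the CA direction at the optimal rate.

\subsection{Related work}
\noindent\textbf{Deterministic gradient-based MOL.}
MGDA~\cite{fliege,desideri} descends along the shortest convex combination of the gradients. CAGrad~\cite{cagrad} keeps its update near the average gradient, so that the average loss decreases. Like CAGrad and MoRe, we use one fixed scalarization as a potential function.

\noindent\textbf{Stochastic MOL.}
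The stochastic multi-gradient (SMG) method~\cite{smg} applies MGDA to a mini-batch, and it can fail when the batch size is fixed~\cite{zhou,moco}. Chen~\cite{chen26} proves an analogue of~\eqref{eq:more} for SMG with general step sizes. Its noise term is also of order $M\sigma^2/B$. Known CA methods with fixed batches carry weights or gradient averages between iterations~\cite{zhou,moco,modo,sdmgrad,zhang,chen26}. They reach $\cO(T^{-1/2})$, and the momentum rate of~\cite{chayti}, which assumes bounded gradients, has no explicit dependence on $M$. Variance reduction gives $\widetilde\cO(T^{-2/3})$ under additional smoothness of the sample losses~\cite{mocoplus,chen26,clipvr}, which neither~\cite{more} nor this paper assumes. Adaptive sampling gives $\cO(T^{-1})$ with batches that may be as large as the dataset~\cite{yang}.

\noindent\textbf{Accuracy of the CA direction.}
The CA direction is only $1/2$-H\"older continuous in general~\cite{svaiter,modo,more}. Per-iterate guarantees are known with large or growing batches~\cite{modo,zhang}. Huang and Chen obtain one for $M=2$ while skipping some subproblem solves, and leave $M>2$ open. Other analyses bound the error on average over time~\cite{moco,modo,yang}.

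\noindent\textbf{Tools from earlier work.}
Independent samples are used to debias weight updates in~\cite{modo,sdmgrad}. Our rank-one matrix is a quasi-Newton secant matrix, and keeping a preconditioner independent of the gradient it multiplies is standard in stochastic quasi-Newton methods~\cite{wang}. In a related spirit, Bloop~\cite{bloop} builds a gradient projection from a moving average. We also use the SGD analysis of~\cite{ghadimi}, the median-of-means estimator of~\cite{hsu}, and the lower-bound method of~\cite{carmon,arjevani}. The new ingredient is a preconditioner that reproduces the CA direction and satisfies Lemma~\ref{lem:align}.

\subsection{Our contributions}
\noindent\textbf{The CA direction as a preconditioned gradient.}
From two noisy gradients we build a matrix $A$ with $\E[\nabla\Phi^\top A\nabla\Phi]\ge R_S/4$, where $\Phi$ is the LS objective. This inequality has no additive error (Lemma~\ref{lem:align}).

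\noindent\textbf{Convergence without a noise floor.}
MoPre improves~\eqref{eq:more} for every batch schedule and converges with three samples per iteration. The guarantee holds whatever rule produces the task weights (Theorem~\ref{thm:conv}).

\noindent\textbf{Per-iterate CA for every $M$.}
With a weight rule that still skips solves, the CA error is controlled at each iterate for any number of objectives (Theorem~\ref{thm:ca}).

\noindent\textbf{Matching lower bounds.}
Theorems~\ref{thm:lbconv} and~\ref{thm:lbca} show that both guarantees are optimal up to constants. Section~\ref{sec:ex} shows that MoRe itself satisfies neither. Table~\ref{tab:comp} compares the rates.

\begin{table}[t]
\caption{Rates for $R_S$ and type of CA guarantee. Rows marked $\dagger$ keep auxiliary state between iterations, and their dependence on $M$ is suppressed.}
\label{tab:comp}
\centering\footnotesize
\setlength{\tabcolsep}{3pt}
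\begin{tabular}{lccc}
\toprule
Algorithm & Batch size & Conv. & CA guarantee\\
\midrule
MoDo$^\dagger$~\cite{modo} & $\Theta(1)$ & $\cO(T^{-1/4})$ & average\\
MoCo$^\dagger$~\cite{moco,chen26} & $\Theta(1)$ & $\cO(T^{-1/2})$ & average\\
SMG~\cite{modo,chen26} & $\Theta(t^\gamma)$ & $\widetilde\cO(MT^{-\gamma})$ & per-iterate\\
MoRe~\cite{more} & $\Theta(t^\gamma)$ & $\widetilde\cO(MT^{-\gamma})$ & per-iterate, $M=2$\\
\midrule
\textbf{MoPre} & $\Theta(t^\gamma)$ & $\cO(T^{-(1+\gamma)/2})$ & per-iterate, all $M$\\
\bottomrule
\multicolumn{4}{l}{Here $0\le\gamma\le1$. The per-iterate bounds are of order $t^{-\gamma/2}$.}
\end{tabular}
\end{table}

\section{Problem Setup}
Let $\Delta^M$ be the probability simplex, and let $\nabla F_S(x)\in\R^{p\times M}$ have columns $\nabla f_{S,m}(x)$. For a batch $Z$, the matrix $\nabla F_Z(x)$ is the corresponding average over $Z$. Batches are drawn uniformly with replacement from $S$, independently of the past. The history before iteration $t$ is denoted by $\mathcal F_t$.

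\begin{definition}[Pareto stationarity]
Set $R_S(x)\coloneqq\min_{\lambda\in\Delta^M}\|\nabla F_S(x)\lambda\|^2$. The point $x$ is Pareto stationary when $R_S(x)=0$.
\end{definition}

\subsection{Multi-gradient descent algorithm (MGDA)}
If $\lambda^*$ attains this minimum, the CA direction is $d(x)=-\nabla F_S(x)\lambda^*$. Since $-d(x)$ is the projection of the origin onto the convex hull of the gradients,
\begin{equation}\label{eq:proj}
\langle\nabla F_S(x)\lambda,-d(x)\rangle\ge\|d(x)\|^2=R_S(x)
\end{equation}
for all $\lambda\in\Delta^M$. The CA direction distance~\cite{modo,more} of an update $x_{t+1}=x_t+\alpha_td_t$ is $\mathcal E_{\rm ca}(t)=\|\E[d_t-d(x_t)]\|^2$. We bound the conditional mean-square error
\begin{equation}
\mathcal C_t\coloneqq\E\bigl[\|d_t-d(x_t)\|^2\mid\mathcal F_t\bigr].
\end{equation}
Jensen's inequality gives $\mathcal E_{\rm ca}(t)\le\E\,\mathcal C_t$.

\subsection{SMG, MoRe and linear scalarization}
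Fix $\bar\lambda\in\Delta^M$ and let $\Phi=\bar\lambda^\top F_S$. With $Q_t=\nabla F_{Z_t}(x_t)$, SMG uses $d_t=-Q_t\lambda_t$, where $\lambda_t$ minimizes $\|Q_t\lambda\|$ over $\Delta^M$. MoRe does the same when
\[
\rho(Q_t)\coloneqq\min\{\|Q_tu\|^2:\mathbf 1^\top u=0,\ \|u\|=1\}
\]
is at least a threshold $\mu_t>0$, and uses $\lambda_t=\bar\lambda$ otherwise.

By~\eqref{eq:proj}, $\|\nabla\Phi(x)+d(x)\|\le\|\nabla\Phi(x)\|$. Hence even SGD on $\Phi$ has a small \emph{time average} of $\mathcal E_{\rm ca}(t)$. This is why we seek a bound that holds at each iterate, wherever that iterate lies.

\section{Preconditioned Stochastic MGDA}
We construct the preconditioner, describe the algorithm, and then state upper and lower bounds. All proofs are in Appendix~\ref{app:proof}.

\subsection{A preconditioner for the CA direction}
In the following definition, $\hat a$ will be an estimate of $\nabla\Phi$, and $\hat h$ an estimate of another convex combination of the gradients.

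\begin{definition}[CA preconditioner]\label{def:A}
For $\hat a,\hat h\in\R^p$ and $\mu>0$, let $v$ be the point of least norm on the segment $[\hat a,\hat h]$. Define
\[
P=\frac{vv^\top}{\langle v,\hat a\rangle},\qquad
\theta=\frac{\mu}{\mu+\|\hat a\|^2},
\]
with $P=0$ if $v=0$, and set
\[
A=A_\mu(\hat a,\hat h)\coloneqq(1-\theta)P+\theta I .
\]
\end{definition}

\begin{lemma}[Secant properties]\label{lem:secant}
The matrix $P$ is well defined, and
\begin{enumerate}
\item[(i)] $0\preceq P\preceq A\preceq I$ and $A\succeq\theta I$;
\item[(ii)] $P\hat a=v$ and $\hat a^\top P\hat a\ge\|v\|^2$;
\item[(iii)] $\|A\hat a-v\|\le\sqrt\mu/2$.
\end{enumerate}
\end{lemma}
Thus $A$ is a positive definite contraction that maps $\hat a$ almost to $v$, however large $\hat a$ is.

\begin{lemma}[Descent with no additive error]\label{lem:align}
Fix $x\in\R^p$ and any $\lambda\in\Delta^M$. Let $a=\nabla\Phi(x)$ and $h=\nabla F_S(x)\lambda$. If random vectors $\hat a,\hat h$ satisfy $\E\|\hat a-a\|^2\le s^2$, $\E\|\hat h-h\|^2\le s^2$ and $\E\hat a=a$, then
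\begin{equation}
\E\bigl[a^\top A_\mu(\hat a,\hat h)\,a\bigr]\ge\frac{R_S(x)}{\max\{4,\,1+25s^2/\mu\}}.
\end{equation}
\end{lemma}
The two parts of $A$ cover complementary regimes. When $R_S(x)$ is well above the noise level $s^2$, the rank-one part gives the inequality. When $R_S(x)$ is hidden by the noise, the part $\theta I$ gives it. Taking $\mu$ of order $s^2$ makes the constant absolute and perturbs the direction by only $\cO(s)$.

\subsection{Multi-objective preconditioned method}
MoPre splits a batch of size $B_t=3b_t$ into three equal blocks; see Algorithm~\ref{alg}. The first block determines task weights, the second determines the preconditioner, and the third supplies the gradient. Any other batch size above three is handled by discarding at most two samples, which changes only constants.

\begin{algorithm}[t]
\caption{MoPre: Multi-objective Preconditioned method}\label{alg}
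\begin{algorithmic}[1]
\State \textbf{input} $x_0$, $\bar\lambda$, deterministic positive $\alpha_t,b_t,\mu_t$.
\For{$t=0,\dots,T-1$}
\State Draw independent blocks $Z_t^1,Z_t^2,Z_t^3$ of size $b_t$
\State Choose $\lambda_t\in\Delta^M$ without using $Z_t^2$ or $Z_t^3$\label{line:w}
\State $\hat a_t=\nabla F_{Z_t^2}(x_t)\bar\lambda$, \ $\hat h_t=\nabla F_{Z_t^2}(x_t)\lambda_t$
\State $A_t=A_{\mu_t}(\hat a_t,\hat h_t)$, \ $\tilde a_t=\nabla F_{Z_t^3}(x_t)\bar\lambda$
\State $d_t=-A_t\tilde a_t$, \ $x_{t+1}=x_t+\alpha_td_t$
\EndFor
\State \textbf{output} $x_t$, $t<T$, with probability proportional to $\alpha_t$.
\end{algorithmic}
\end{algorithm}

The matrix $A_t$ is never formed. Once $\lambda_t$ is known, an update takes three scalarized gradients and $\cO(p)$ arithmetic.

Convergence will hold for any choice in line~\ref{line:w}. For conflict avoidance, we form from $Z_t^1$ an estimate $\hat Q=[\hat q_1,\dots,\hat q_M]$ of $\nabla F_S(x_t)$ and take
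\begin{equation}\label{eq:rule}
\begin{cases}
\lambda_t=\bar\lambda,&\text{if }\max_m\|\hat q_m-\hat Q\bar\lambda\|^2\le\mu_t,\\
\lambda_t\in\operatorname*{arg\,min}\limits_{\lambda\in\Delta^M}\|\hat Q\lambda\|,&\text{otherwise.}
\end{cases}
\end{equation}
The idea of skipping the solve is from~\cite{more}. For $M=2$ and uniform $\bar\lambda$, the tested quantity equals $\rho(\hat Q)/2$. For larger $M$, our test requires all gradients to be close to one another, whereas MoRe's requires only near affine dependence.

We consider two estimates $\hat Q$. One is the sample mean. The other is median-of-means~\cite{hsu}, available when
\[
b_t\ge k\coloneqq2\lceil\log_2M\rceil+1 .
\]
It forms $k$ disjoint groups of size $\lfloor b_t/k\rfloor$ and computes the $k$ group means of each gradient. Among the group means for objective $m$, it selects as $\hat q_m$ one that is the center of a smallest ball containing $(k+1)/2$ of them.

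\subsection{Theoretical analysis}
We work under the assumptions of~\cite{more}.

\begin{assumption}[Lower bounds]\label{as:low}
Every $f_{S,m}$ is bounded below.
\end{assumption}
Write $\Delta_0=\Phi(x_0)-\inf\Phi$. We take $\Delta_0>0$, since otherwise $x_0$ is already Pareto stationary.

\begin{assumption}[Variance]\label{as:var}
For $z$ uniform on $S$, every $m$ and every iterate $x$, $\E_z\|\nabla f_{z,m}(x)-\nabla f_{S,m}(x)\|^2\le\sigma^2$.
\end{assumption}
By convexity, each fixed convex combination of the sample gradients also has variance at most $\sigma^2$. Let $\bar\sigma^2\in(0,\sigma^2]$ bound the variance of the combination with weights $\bar\lambda$. One may always take $\bar\sigma=\sigma$. For uniform $\bar\lambda$ and uncorrelated task noise, one may take $\bar\sigma^2=\sigma^2/M$.

\begin{assumption}[Smoothness]\label{as:smooth}
The gradient of $\lambda^\top F_S$ is $L$-Lipschitz for each $\lambda\in\Delta^M$.
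\end{assumption}

\begin{assumption}[Bounded gradients]\label{as:bdd}
$\|\nabla f_{z,m}(x)\|\le\ell_f$ for all $z,m,x$.
\end{assumption}
Assumption~\ref{as:bdd} serves only to make the CA bound uniform in $x$.

For a given batch schedule, let $\varepsilon_T$ be the solution $\varepsilon>0$ of
\begin{equation}\label{eq:eps}
\varepsilon\sum_{t<T}\min\{1,B_t\varepsilon/\bar\sigma^2\}=L\Delta_0 .
\end{equation}
It exists and is unique because the left side increases continuously from $0$ to $\infty$.

\begin{theorem}[Pareto-stationarity rate]\label{thm:conv}
Let Assumptions~\ref{as:low}--\ref{as:smooth} hold and let $\alpha_t\le1/L$. Suppose that
\[
\kappa\coloneqq\max\Bigl\{4,\ 1+\sup_t\frac{75\sigma^2}{\mu_tB_t}\Bigr\}<\infty .
\]
For every $M$ and every weight rule in line~\ref{line:w}, the output $\hat x$ of Algorithm~\ref{alg} satisfies $\E[\min_{t<T}R_S(x_t)]\le\E R_S(\hat x)$ and
\begin{equation}\label{eq:main}
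\E R_S(\hat x)\le\kappa\,\frac{2\Delta_0+3L\bar\sigma^2\sum_{t<T}\alpha_t^2/B_t}{\sum_{t<T}\alpha_t}.
\end{equation}
If $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2/B_t<\infty$, then $R_S(x_t)\to0$ almost surely.

In particular, $\mu_t\ge25\sigma^2/B_t$ gives $\kappa=4$ and the following.
\begin{enumerate}
\item[(i)] For $\alpha_t=\alpha$,
\begin{equation}\label{eq:const}
\E R_S(\hat x)\le\frac{8\Delta_0}{\alpha T}+\frac{12L\alpha\,\bar\sigma^2}{T}\sum_{t<T}\frac1{B_t}.
\end{equation}
\item[(ii)] For $\alpha_t=L^{-1}\min\{1,B_t\varepsilon_T/\bar\sigma^2\}$, $\E R_S(\hat x)\le20\,\varepsilon_T$. If $B_t=\Theta((t+1)^\gamma)$ with $\gamma\ge0$, then
\begin{equation}\label{eq:gamma}
\varepsilon_T=\Theta\Bigl(\frac{L\Delta_0}{T}+\frac{\bar\sigma\sqrt{L\Delta_0}}{T^{(1+\gamma)/2}}\Bigr).
\end{equation}
\end{enumerate}
\end{theorem}

On the range $\alpha\le1/(2L)$ of~\eqref{eq:more}, the bound~\eqref{eq:const} has the same first term. Its second term is smaller by a factor of at least $M$ and vanishes as $\alpha\to0$. Constant batches give $\cO(T^{-1/2})$, where~\eqref{eq:more} gives no convergence. Linear batches give $\cO(T^{-1})$, with neither $M$ nor $\log T$. The logarithm disappears through the choice of step sizes, while the other gains come from the preconditioner. Inexact, stale or heuristic weights do not affect any of these bounds.

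\begin{theorem}[Per-iterate CA error]\label{thm:ca}
Let Assumption~\ref{as:var} hold and use rule~\eqref{eq:rule}. Put $\nu_t^2=M\sigma^2/b_t$ for the sample mean and $\nu_t^2=288k\sigma^2/b_t$ for median-of-means. For every $M$ and $t$, almost surely,
\begin{equation}\label{eq:ca}
\mathcal C_t\le14\,\nu_t\sqrt{R_S(x_t)}+26\,\nu_t^2+5\mu_t .
\end{equation}
If Assumption~\ref{as:bdd} holds, $\sigma\le\ell_f$, $b_t\ge k$ and $\mu_t=25\sigma^2/B_t$, then median-of-means gives, for an absolute constant $C$,
\begin{equation}\label{eq:caopt}
\max\{\mathcal C_t,\mathcal E_{\rm ca}(t)\}\le C\ell_f\sigma\sqrt{\frac{\ln M}{B_t}}.
\end{equation}
\end{theorem}

The same thresholds thus serve both theorems. The schedules of~\cite{more}, $B_t=\Theta(t+1)$ and $\mu_t=\Theta((t+1)^{-1/2})$, can also be used and need no knowledge of $\sigma$. They give a finite $\kappa$ independent of $M$ and, under Assumption~\ref{as:bdd}, $\mathcal E_{\rm ca}(t)=\cO((t+1)^{-1/2})$ for every $M$.

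We turn to lower bounds. Consider methods that start at $x_0=0$ and, at iteration $t$, evaluate the gradients of $B_t$ fresh samples at any of $x_0,\dots,x_t$. Following~\cite{carmon,arjevani}, such a method is \emph{zero-respecting} if a coordinate of its iterates stays zero until some observed gradient is nonzero in that coordinate. Memory is allowed. SMG, MoRe, MoPre and their momentum variants all belong to this class.

\begin{theorem}[Optimality for every schedule]\label{thm:lbconv}
There is an absolute $c>0$ with the following property. For all $M,T$, all $B_0,\dots,B_{T-1}$ and all $L,\Delta_0,\bar\sigma>0$, some instance satisfies Assumptions~\ref{as:low}--\ref{as:smooth} with $\sigma=\bar\sigma$ and initial gap at most $\Delta_0$, and on it every zero-respecting method has
\[
\E\Bigl[\min_{t<T}R_S(x_t)\Bigr]\ge c\min\{\varepsilon_T,L\Delta_0\}.
\]
\end{theorem}
This matches Theorem~\ref{thm:conv}(ii), because $R_S(x_0)\le\|\nabla\Phi(x_0)\|^2\le2L\Delta_0$ always holds.

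A \emph{single-batch rule} is a possibly randomized map from $B$ sample gradient matrices at a point $x$ to a direction $\hat d$. SMG, MoRe and MoPre with~\eqref{eq:rule} use such rules.

\begin{theorem}[Optimality of the CA error]\label{thm:lbca}
Let $0<\sigma\le\ell_f/4$ and fix a single-batch rule. Each of the following holds at $x=0$ on some instance satisfying Assumptions~\ref{as:low}--\ref{as:bdd}.
\begin{enumerate}
\item[(i)] If $B\ge\ln M$, then
\[
\E\|\hat d-d(x)\|^2\ge\frac{\ell_f\sigma}{112}\sqrt{\frac{\ln M}{B}}.
\]
\item[(ii)] If $M=2$, $B\ge4096\,\ell_f/\sigma$, and $\|\hat d\|\le\ell_f$ whenever all input gradients have norm at most $\ell_f$, then
\[
\|\E\hat d-d(x)\|^2\ge\frac{\ell_f\sigma}{4096\sqrt{B\lceil\log_2B\rceil}}.
\]
\end{enumerate}
\end{theorem}
Part (i) matches~\eqref{eq:caopt} in $\ell_f$, $\sigma$, $M$ and $B$. Part (ii) shows that, for bounded rules, the exponent $1/2$ is optimal even for the weaker criterion $\mathcal E_{\rm ca}$.

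\section{Examples}\label{sec:ex}
Two explicit examples show that our guarantees cannot follow from a sharper analysis of MoRe. Both hold for every $\bar\lambda$ and all deterministic step sizes $\alpha_t\in(0,1/L]$. The first extends the known fixed-batch failure of SMG~\cite{zhou,moco} to MoRe.

\begin{proposition}[MoRe has a noise floor]\label{prop:floor}
Fix $B$ and $\sigma,L,\mu>0$, and let $K=\max\{5,\lceil2\mu B/\sigma^2\rceil\}$. There are an instance with $M=2$ satisfying Assumptions~\ref{as:low}--\ref{as:smooth} and a point $x_0$ such that SMG, and MoRe with thresholds $\mu_t\le\mu$, both run with batch size $B$, satisfy
\[
\Prob\Bigl(R_S(x_t)=\frac{\sigma^2}{4KB}\ \text{ for all }t\ge0\Bigr)\ge\frac12 .
\]
\end{proposition}
On this instance the mean update of both methods increases both objectives. MoPre converges on it at any fixed batch size $B\ge3$.

\begin{proposition}[MoRe with three objectives]\label{prop:three}
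For every $T$ there is a noiseless instance with $M=3$, satisfying Assumptions~\ref{as:low}--\ref{as:bdd}, on which MoRe has $\mathcal E_{\rm ca}(t)\ge\ell_f^2/9$ for all $t<T$ and all positive thresholds.
\end{proposition}
The extension to $M>2$ left open in~\cite{more} therefore fails for MoRe's own test. Theorem~\ref{thm:ca} obtains it for MoPre with the test in~\eqref{eq:rule}.

\section{Conclusion}
Using the estimated CA direction as a preconditioner separates convergence from the choice of task weights. One method then attains the optimal stationarity rate for each batch schedule together with the optimal single-batch CA error. At a fixed batch size that CA error does not tend to zero, which Theorem~\ref{thm:lbca} shows to be unavoidable in the worst case without memory. As in~\cite{more}, the gap $\Delta_0$ belongs to a scalarization chosen in advance, whereas the SMG bound of~\cite{chen26} holds with the smallest single-objective gap. We have run no experiments, and the practical performance of MoPre remains to be tested.

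\onecolumn
\appendices
\section{Notation}
Table~\ref{tab:not} collects the symbols shared by the proofs.
\begin{table}[ht]
\caption{Notation.}\label{tab:not}
\centering\small
\begin{tabular}{l|l}
\toprule
Symbol & Meaning\\
\midrule
$\Phi$, $\Delta_0$ & LS objective $\bar\lambda^\top F_S$ and its initial gap\\
$r$, $d(x)$ & $\sqrt{R_S(x)}$ and the full-batch CA direction\\
$a$, $h$ & $\nabla F_S(x)\bar\lambda$ and $\nabla F_S(x)\lambda$\\
$\hat a$, $\hat h$; $\tilde a$ & Second-block estimates of $a$ and $h$; third-block estimate of $a$\\
$v$, $P$, $\theta$, $A$ & The objects of Definition~\ref{def:A}\\
$B_t=3b_t$, $\mu_t$, $\alpha_t$ & Batch size, threshold and step size\\
$\sigma^2$, $\bar\sigma^2$ & Variance bounds for one objective and for the LS objective\\
$\mathcal F_t\subset\mathcal G_t\subset\mathcal H_t$ & History before iteration $t$; after adding $Z_t^1$ and $\lambda_t$; after also adding $Z_t^2$\\
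\bottomrule
\end{tabular}
\end{table}

\section{Proof}\label{app:proof}
\subsection{Proof of Lemma~\ref{lem:secant}}
\begin{proof}
The vector $v$ is the projection of the origin onto a convex set containing $\hat a$, so
\begin{equation}\label{eq:va}
\langle v,\hat a\rangle\ge\|v\|^2 .
\end{equation}
If $v\ne0$, the denominator of $P$ is therefore positive, and the only nonzero eigenvalue of $P$ is $\|v\|^2/\langle v,\hat a\rangle\in(0,1]$. Thus $0\preceq P\preceq I$ in all cases. Part (i) follows from $A=P+\theta(I-P)=\theta I+(1-\theta)P$ and $0<\theta\le1$.

The identity $P\hat a=v$ is immediate, and with~\eqref{eq:va} it gives (ii).

Finally, $A\hat a-v=\theta(\hat a-v)$, and~\eqref{eq:va} implies $\|\hat a-v\|^2\le\|\hat a\|^2-\|v\|^2$. Hence
\[
\|A\hat a-v\|\le\frac{\mu\|\hat a\|}{\mu+\|\hat a\|^2}\le\frac{\sqrt\mu}2 .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:align}}
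\begin{proof}
Let $r=\sqrt{R_S(x)}$ and $\delta=\max\{\|\hat a-a\|,\|\hat h-h\|\}$. Write $v=\tau\hat a+(1-\tau)\hat h$ with $\tau\in[0,1]$, and put $w=\tau a+(1-\tau)h$. Since $\E\delta^2\le2s^2$,
\begin{equation}\label{eq:w}
w\in\nabla F_S(x)\Delta^M,\qquad\|v-w\|\le\delta,\qquad\E\delta\le\sqrt2\,s .
\end{equation}
In particular $\|v\|\ge\|w\|-\delta\ge r-\delta$.

\noindent\textbf{Case 1 ($r^2\ge24s^2$).}
By Lemma~\ref{lem:secant}(i) and (ii),
\[
\|P^{1/2}a\|\ge\|P^{1/2}\hat a\|-\|\hat a-a\|\ge\|v\|-\|\hat a-a\|\ge r-\delta-\|\hat a-a\| .
\]
Therefore $\E\|P^{1/2}a\|\ge r-(1+\sqrt2)s\ge r/2$, because $2(1+\sqrt2)<\sqrt{24}$. Using $A\succeq P$ and Jensen's inequality,
\[
\E[a^\top Aa]\ge\E\|P^{1/2}a\|^2\ge r^2/4 .
\]

\noindent\textbf{Case 2 ($r^2<24s^2$).}
Unbiasedness gives $\E\|\hat a\|^2\le\|a\|^2+s^2$. The map $u\mapsto\mu/(\mu+u)$ is convex and decreasing, so $\E\theta\ge\mu/(\mu+s^2+\|a\|^2)$. Moreover $\|a\|\ge r$, and $u\mapsto u/(\mu+s^2+u)$ is increasing. Using $A\succeq\theta I$,
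\[
\E[a^\top Aa]\ge\frac{\mu\|a\|^2}{\mu+s^2+\|a\|^2}\ge\frac{\mu r^2}{\mu+s^2+r^2}\ge\frac{r^2}{1+25s^2/\mu}.
\]
The claim holds in both cases.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:conv}}
\begin{proof}
Put $a_t=\nabla\Phi(x_t)$. Since $S$ has $n$ points, Assumption~\ref{as:var} gives $\|\tilde a_t-a_t\|\le\sqrt n\,\sigma$. Together with $\|A_t\|\le1$, this confines each $x_t$ to a deterministic bounded set, so the expectations at each iteration are finite.

\noindent\textbf{One step.}
The matrix $A_t$ is $\mathcal H_t$-measurable. Given $\mathcal H_t$, the vector $\tilde a_t$ has mean $a_t$ and variance at most $\bar\sigma^2/b_t$. Since $A_t^2\preceq A_t\preceq I$,
\[
\E[d_t\mid\mathcal H_t]=-A_ta_t,\qquad
\E[\|d_t\|^2\mid\mathcal H_t]\le\|A_ta_t\|^2+\frac{\bar\sigma^2}{b_t}\le a_t^\top A_ta_t+\frac{3\bar\sigma^2}{B_t}.
\]
Smoothness of $\Phi$ and $L\alpha_t\le1$ now give
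\[
\E[\Phi(x_{t+1})\mid\mathcal H_t]\le\Phi(x_t)-\frac{\alpha_t}2a_t^\top A_ta_t+\frac{3L\bar\sigma^2\alpha_t^2}{2B_t}.
\]
Taking expectations and summing,
\begin{equation}\label{eq:tel}
\sum_{t<T}\alpha_t\E[a_t^\top A_ta_t]\le2\Delta_0+3L\bar\sigma^2\sum_{t<T}\frac{\alpha_t^2}{B_t}.
\end{equation}

\noindent\textbf{Passing to $R_S$.}
Given $\mathcal G_t$, both $x_t$ and $\lambda_t$ are fixed and $Z_t^2$ is a fresh block. Lemma~\ref{lem:align} applies with $s^2=\sigma^2/b_t=3\sigma^2/B_t$ and yields
\begin{equation}\label{eq:toR}
R_S(x_t)\le\kappa\,\E[a_t^\top A_ta_t\mid\mathcal G_t].
\end{equation}
The quantity $\E R_S(\hat x)$ is the $\alpha_t$-weighted average of the $\E R_S(x_t)$, so it is at least $\E\min_{t<T}R_S(x_t)$. Combining~\eqref{eq:tel} and~\eqref{eq:toR} proves~\eqref{eq:main}, and (i) is a special case.

\noindent\textbf{Part (ii).}
For the stated step sizes,~\eqref{eq:eps} gives $\sum_{t<T}\alpha_t=\Delta_0/\varepsilon_T$. Also $L\bar\sigma^2\alpha_t/B_t\le\varepsilon_T$. The right side of~\eqref{eq:main} is thus at most $4(2\varepsilon_T+3\varepsilon_T)=20\varepsilon_T$.

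Suppose that all $B_t$ with $t<T$ are at most $B''$, and that at least half of them are at least $B'$. Bounding the sum in~\eqref{eq:eps} from both sides gives
\[
\max\Bigl\{\frac{L\Delta_0}T,\ \bar\sigma\sqrt{\frac{L\Delta_0}{B''T}}\Bigr\}\le\varepsilon_T\le\max\Bigl\{\frac{2L\Delta_0}T,\ \bar\sigma\sqrt{\frac{2L\Delta_0}{B'T}}\Bigr\}.
\]
Taking $B',B''=\Theta(T^\gamma)$ proves~\eqref{eq:gamma}.

\noindent\textbf{Almost sure convergence.}
Let $T\to\infty$ in~\eqref{eq:tel}, and use~\eqref{eq:toR} and $A_t^2\preceq A_t$. Almost surely,
\[
\sum_t\alpha_t\|A_ta_t\|^2<\infty,\qquad\sum_t\alpha_tR_S(x_t)<\infty .
\]
The martingale $Y_t=\sum_{j<t}\alpha_jA_j(\tilde a_j-a_j)$ is bounded in mean square, so it converges almost surely. Fix an outcome with these three properties.

For each $t$, let $t'\ge t$ be the first index with $\sum_{j=t}^{t'}\alpha_j\ge1/L$. This sum is at most $2/L$. By the Cauchy--Schwarz inequality,
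\[
\max_{t\le i\le t'}\|x_i-x_t\|\le\Bigl(\frac2L\sum_{j\ge t}\alpha_j\|A_ja_j\|^2\Bigr)^{1/2}+\sup_{i\ge t}\|Y_i-Y_t\|\longrightarrow0 .
\]
Also $\min_{t\le i\le t'}R_S(x_i)\le L\sum_{j\ge t}\alpha_jR_S(x_j)\to0$. The function $\sqrt{R_S}$ is a minimum of the $L$-Lipschitz functions $\|\nabla F_S(\cdot)\lambda\|$, so it is $L$-Lipschitz. Hence $R_S(x_t)\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ca}}
\begin{proof}
We condition on $\mathcal F_t$ throughout and drop the index $t$. Write $G=\nabla F_S(x)$, $g^*=-d(x)=G\lambda^*$, $r=\|g^*\|$ and $s^2=\sigma^2/b$. Note that $s\le\nu$. Let $\eta=\max_m\|\hat q_m-\nabla f_{S,m}(x)\|$, so that $\|(\hat Q-G)\lambda'\|\le\eta$ for all $\lambda'\in\Delta^M$.

\noindent\textbf{The first block.}
We claim that $\E\eta^2\le\nu^2$. For the sample mean, bound the maximum by the sum.

For median-of-means we follow the argument of~\cite{hsu}. Let $j=(k+1)/2$, so that $j\ge2$ and $M\le2^j$. Each group mean has mean-square error at most $V=\sigma^2/\lfloor b/k\rfloor\le2ks^2$. Let $D_m$ be the $j$th smallest of the $k$ error norms for objective $m$.

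At least $j$ group means lie within $D_m$ of the true gradient, and these are within $2D_m$ of each other. The selected ball therefore has radius at most $2D_m$. Since $2j>k$, it contains one of these $j$ means. Hence $\|\hat q_m-\nabla f_{S,m}(x)\|\le3D_m$.

The event $D_m^2>u$ requires $j$ of the $k$ independent squared errors to exceed $u$. Markov's inequality and a union bound give
\[
\Prob\bigl(\max_mD_m^2>u\bigr)\le M\binom kj(V/u)^j\le(8V/u)^j .
\]
Integrating, $\E\max_mD_m^2\le8Vj/(j-1)\le16V$. Thus $\E\eta^2\le144V\le288ks^2$, as claimed.

\noindent\textbf{Case 1 (the subproblem is solved).}
Here $h=G\lambda$ satisfies $\|h\|\le\|\hat Q\lambda\|+\eta\le\|\hat Q\lambda^*\|+\eta\le r+2\eta$. Take $w$ and $\delta$ as in~\eqref{eq:w}. By~\eqref{eq:proj}, $\langle v,g^*\rangle\ge\langle w,g^*\rangle-r\delta\ge r^2-r\delta$. Since $\|v\|\le\|\hat h\|$,
\[
\|v-g^*\|^2=\|v\|^2-2\langle v,g^*\rangle+r^2\le\|\hat h\|^2-r^2+2r\delta .
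\]
We have $\E[\|\hat h\|^2\mid\mathcal G]\le\|h\|^2+s^2$ and $\E[\delta\mid\mathcal G]\le\sqrt2\,s$. Therefore
\[
\E[\|v-g^*\|^2\mid\mathcal G]\le4r\eta+4\eta^2+s^2+3rs .
\]

\noindent\textbf{Case 2 (the solve is skipped).}
Here $v=\hat h=\hat a$. The test in~\eqref{eq:rule} and convexity give $\|\hat Q\lambda^*-\hat Q\bar\lambda\|\le\sqrt\mu$. Hence $\|a-g^*\|\le\sqrt\mu+2\eta$, and
\[
\E[\|v-g^*\|^2\mid\mathcal G]\le s^2+\|a-g^*\|^2\le s^2+2\mu+8\eta^2 .
\]

\noindent\textbf{Combining the cases.}
Which case occurs is determined by $\mathcal G$. In both, the bound is at most $4r\eta+8\eta^2+s^2+3rs+2\mu$. Averaging over the first block gives
\[
\E\|v-g^*\|^2\le7r\nu+9\nu^2+2\mu .
\]
By Lemma~\ref{lem:secant}, $\|A\tilde a-v\|\le\|\tilde a-\hat a\|+\sqrt\mu/2$. Independence of the blocks gives $\E\|\tilde a-\hat a\|^2\le2s^2$, so $\E\|A\tilde a-v\|^2\le4\nu^2+\mu/2$. Consequently
\[
\mathcal C_t\le2\E\|v-g^*\|^2+2\E\|A\tilde a-v\|^2\le14r\nu+26\nu^2+5\mu .
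\]
For~\eqref{eq:caopt}, use $r\le\ell_f$ and $k=\cO(\ln M)$. The last two terms are $\cO(k\sigma^2/b)$, and $k\sigma^2/b\le\ell_f\sigma\sqrt{k/b}$ because $\sigma\le\ell_f$ and $k\le b$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lbconv}}
We adapt the probabilistic zero-chain argument of~\cite{arjevani} to a finite dataset and a varying batch size. Let $\Psi(u)=0$ for $u\le1/2$ and $\Psi(u)=\exp(1-(2u-1)^{-2})$ otherwise. Let $\Gamma(u)=\sqrt e\int_{-\infty}^ue^{-w^2/2}\,dw$. For $y\in\R^K$, with the convention $y_0=1$, define
\[
H(y)=\sum_{i=1}^Kh_i(y),\qquad h_i(y)=\Psi(-y_{i-1})\Gamma(-y_i)-\Psi(y_{i-1})\Gamma(y_i).
\]
We use the following facts from~\cite[Lemmas~1--3]{carmon} and~\cite[Lemma~2]{arjevani}:
\begin{itemize}
\item $\Psi$ and $\Gamma$ are smooth and bounded, with bounded first derivatives;
\item $H(0)-\inf H\le12K$, and $\nabla H$ is $152$-Lipschitz;
\item $\|\nabla H(y)\|>1$ whenever $|y_K|<1$.
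\end{itemize}

\begin{proof}
\textbf{Hiding the next coordinate.}
Fix a smooth $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1/2,\infty)$. Put $\chi_i(y)=\chi(\|(y_i,\dots,y_K)\|)$ and $W=\sum_ih_i\chi_i$. The gradient of $h_i\chi_i$ vanishes unless $|y_{i-1}|>1/2$ and $\|(y_i,\dots,y_K)\|<1/2$. At most one index $i$ meets both conditions. Hence $\|\nabla W\|\le C_0$ for an absolute constant $C_0$.

Suppose $y$ is supported on the first $j$ coordinates. For $i\le j$, so are $\nabla h_i(y)$ and $\nabla\chi_i(y)$. For $i\ge j+1$, we have $\chi_i=1$ near $y$. For $i\ge j+2$, we have $h_i=0$ near $y$. It follows that
\begin{equation}\label{eq:chain}
\operatorname{supp}\nabla(H-W)(y)\subset[j],\qquad
\operatorname{supp}\nabla H(y)\cup\operatorname{supp}\nabla W(y)\subset[j+1].
\end{equation}

\noindent\textbf{The instance.}
Let $\varepsilon=\min\{\varepsilon_T,L\Delta_0\}$ and $J=L\Delta_0/\varepsilon\ge1$. Set
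\[
K=\lceil2J\rceil\le3J,\qquad n=\lceil\bar\sigma^2/\varepsilon\rceil,\qquad\beta=\sqrt{c_1\varepsilon},\qquad c_1=\min\{C_0^{-2},1/5472\}.
\]
Let $H_1=H+(n-1)W$, and let $H_z=H-W$ for $z=2,\dots,n$. These functions have average $H$. For $S=(1,\dots,n)$ and all $m$, define
\[
f_{z,m}(x)=\frac{152\beta^2}{L}\,H_z\Bigl(\frac{Lx}{152\beta}\Bigr).
\]
All $M$ empirical objectives coincide and are $L$-smooth. Their initial gap is at most $1824\beta^2K/L\le\Delta_0$. The gradient variance is at most $\beta^2C_0^2(n-1)\le\bar\sigma^2$. Finally, $R_S(x)>\beta^2$ whenever the $K$th coordinate of $x$ is zero.

\noindent\textbf{Counting progress.}
Let $N_t$ be the number of iterations before $t$ whose batch contains the point $z=1$. By~\eqref{eq:chain} and induction, the iterates $x_0,\dots,x_t$ of a zero-respecting method are supported on the first $N_t$ coordinates. Since $\varepsilon\le\varepsilon_T$, monotonicity of the left side of~\eqref{eq:eps} gives
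\[
\E N_T\le\sum_{t<T}\min\{1,B_t/n\}\le\sum_{t<T}\min\{1,B_t\varepsilon/\bar\sigma^2\}\le J .
\]
By Markov's inequality, $N_T<K$ with probability at least $1/2$. On that event $R_S(x_t)>c_1\varepsilon$ for all $t<T$. The theorem follows with $c=c_1/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lbca}}
\begin{proof}
Write $\ell=\ell_f$. It suffices to specify a finitely supported law, with rational probabilities, of matrices $[q_1,\dots,q_M]$ whose columns have norm at most $\ell$ and variance at most $\sigma^2$. Such a law is uniform on a finite list $S$ with repetitions. The losses
\[
f_{z,m}(x)=\frac\ell L\sum_i(q_{z,m})_i\sin(Lx_i/\ell)
\]
then satisfy Assumptions~\ref{as:low}--\ref{as:bdd} and have the prescribed gradients at $0$. Both parts use nearly equal gradients, the geometry behind the sharp H\"older exponent in~\cite{svaiter,more}.

\noindent\textbf{Part (i).}
Choose a rational $\tau$ with $\frac12\sqrt{\ln M/B}\le\tau\le\sqrt{\ln M/(2B)}$, and let $y=\sqrt{\ell\sigma\tau}/2$. With $e_0,\dots,e_M$ the standard basis of $\R^{M+1}$, put
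\[
q_m=(\ell/2+\sigma\xi_m)e_0+ye_m ,
\]
where the $\xi_m\in\{\pm1\}$ are independent. Then $\|q_m\|^2\le9\ell^2/16+\ell^2/16\le\ell^2$, and the variance is at most $\sigma^2$. Under $\Prob_0$, all signs have mean zero. Under $\Prob_j$, $j\in[M]$, the sign $\xi_j$ has mean $-\tau$ and the others have mean zero.

Let $\bar q_m$ be the means under $\Prob_j$. For $m\ne j$, the bound $\sigma\tau\le\ell/4$ gives
\[
\langle\bar q_j,\bar q_m-\bar q_j\rangle=(\ell/2-\sigma\tau)\sigma\tau-y^2\ge0 .
\]
Thus the CA direction is $d^{(j)}=-\bar q_j=-(\ell/2-\sigma\tau)e_0-ye_j$. These $M$ vectors are at mutual distance $\sqrt2\,y$. Let $\hat\jmath$ index one nearest to $\hat d$. Then $\hat\jmath\ne j$ implies $\|\hat d-d^{(j)}\|^2\ge y^2/2$.

For $B$ samples, the likelihood ratio of $\Prob_j$ to $\Prob_0$ has second moment $(1+\tau^2)^B\le\sqrt M$ under $\Prob_0$. Two applications of the Cauchy--Schwarz inequality give
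\[
\frac1M\sum_j\Prob_j(\hat\jmath=j)\le\frac{M^{1/4}}M\sum_j\sqrt{\Prob_0(\hat\jmath=j)}\le M^{-1/4}<\frac67 .
\]
For some $j$, the mean-square error is therefore at least $y^2/14=\ell\sigma\tau/56$. This proves (i).

\noindent\textbf{Part (ii).}
We use polynomial approximation, a standard tool in the estimation of nonsmooth functionals~\cite{lepski}. Set
\[
j=\lceil\log_2B\rceil,\qquad u=\tfrac14\sqrt{j/B},\qquad\tau_0=\frac u{4j},\qquad y^2=\frac{\ell\sigma\tau_0}4=\frac{\ell\sigma}{64\sqrt{jB}},
\]
with $y>0$. Let $q_1=(\ell/2,0)$ and $q_2=(\ell/2-\sigma\xi,y)$, where $\xi\in\{\pm1\}$ has mean $\tau\in[-1,1]$. The norm and variance conditions hold as before. The MGDA weight $w(\tau)$ of the second objective is the projection of
\[
\frac{\ell\sigma\tau/2}{\sigma^2\tau^2+y^2}
\]
onto $[0,1]$. The second coordinate of $-d(0)$ is $yw(\tau)$. We have $w(0)=0$, and $w(\tau_0)=1$ because $\sigma\tau_0\le\ell/4$.

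Let $\phi(\tau)=\E_\tau[-\hat d_2/y]$. Suppose that the bias has norm at most $y/8$ for every rational $\tau$. By continuity, $|\phi-w|\le1/8$ on $[-1,1]$.

Denote the $B$ observed signs by $\xi_1,\dots,\xi_B$. Then
\[
\phi(\tau)=\E_0\Bigl[-\frac{\hat d_2}y\prod_{i=1}^B(1+\tau\xi_i)\Bigr]=\sum_{i=0}^Bc_i\tau^i .
\]
Distinct products of signs are orthonormal under $\E_0$, so $|c_i|\le(\ell/y)\binom Bi^{1/2}$. The hypothesis on $B$ and $j\le B$ give
\[
\ell/y=8(\ell/\sigma)^{1/2}(jB)^{1/4}\le B/8\le2^j/8 .
\]
For $i>j$, the estimate $\binom Bi\le(eB/i)^i$ gives $\binom Bi^{1/2}u^i\le(e/16)^{i/2}\le2^{-i}$. Hence the truncation $\phi_j=\sum_{i\le j}c_i\tau^i$ is within $1/8$ of $\phi$ on $[-u,u]$. It is therefore within $1/4$ of $w$ there, which implies
\[
\max_{[-u,u]}|\phi_j|\le5/4,\qquad\phi_j(\tau_0)-\phi_j(0)\ge1/2 .
\]
Bernstein's inequality for polynomials of degree at most $j$ states that $|\phi_j'(\tau)|\le j(u^2-\tau^2)^{-1/2}\max_{[-u,u]}|\phi_j|$. On $[0,\tau_0]\subset[0,u/4]$ this is at most $3j/(2u)$. Thus $\phi_j(\tau_0)-\phi_j(0)\le3/8$, a contradiction. For some rational $\tau$, the squared bias exceeds $y^2/64$, which proves (ii).
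\end{proof}

\subsection{Proof of Proposition~\ref{prop:floor}}
\begin{proof}
Let $p=1$, $S=(1,\dots,KB)$ and $u=\sigma\sqrt{K/B}$. Choose $\varphi$ bounded below, with $0\le\varphi'\le1$, with $\varphi'=1$ on $[0,\infty)$, and with $\varphi'$ Lipschitz of constant at most $2KL/u$. For $m=1,2$, put
\[
f_{z,m}(x)=u\Bigl(B\,\mathbf 1\{z=m\}-\frac1{2K}\Bigr)\varphi(x).
\]
Then $f_{S,1}=f_{S,2}=u\varphi/(2K)$, and the variance is at most $u^2B/K=\sigma^2$. Assumptions~\ref{as:low}--\ref{as:smooth} hold, and $R_S=\sigma^2/(4KB)$ on $[0,\infty)$.

At $x\ge0$, the batch gradients are $u(N_m-\frac1{2K})$, where $N_m$ counts the occurrences of $z=m$. If $N_1\ne N_2$, then $\rho\ge u^2/2\ge\mu$ and MoRe solves the subproblem. If $N_1=N_2$, both of its branches give the same direction. So MoRe agrees with SMG on $[0,\infty)$.

Write their common direction as $-g$. If $N_1=N_2=0$, which has probability at least $1-2/K$, then $g=-u/(2K)$. If exactly one count is zero, then $g=0$. Otherwise $g\le uN_1N_2$. Since $\E[N_1N_2]=B(B-1)/(KB)^2\le K^{-2}$,
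\[
\E g\le\frac u{K^2}-\Bigl(1-\frac2K\Bigr)\frac u{2K}=\frac{u(4-K)}{2K^2}<0 .
\]
As $g$ is bounded, some $\beta>0$ satisfies $\E e^{\beta g}\le1$. Jensen's inequality then gives $\E e^{\beta L\alpha_tg}\le1$.

Let $g_t$ be the value of $g$ computed from the counts of batch $t$. These variables are i.i.d., so $\exp(\beta L\sum_{i<t}\alpha_ig_i)$ is a nonnegative supermartingale. Take $x_0=\ln2/(\beta L)$. By the maximal inequality, with probability at least $1/2$ we have $\sum_{i<t}\alpha_ig_i<x_0$ for all $t$. On that event, induction gives $x_t=x_0-\sum_{i<t}\alpha_ig_i>0$ for all $t$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:three}}
\begin{proof}
Relabel the objectives so that $\bar\lambda_3\le1/3$. Let $p=1$ and $x_0=0$. Choose a bounded $\varphi$ with $|\varphi'|\le1$, $|\varphi''|\le L/\ell_f$, and $\varphi'=1$ on $[-T\ell_f/L,T\ell_f/L]$. Use a single data point with losses $(\ell_f\varphi,\ell_f\varphi,-\ell_f\varphi)$.

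Each step has length at most $\ell_f/L$, so the first $T$ iterates stay in this interval, where $d(x)=0$. The first two gradients coincide, so $\rho=0$ and MoRe uses $\bar\lambda$. Hence $|d_t-d(x_t)|=(1-2\bar\lambda_3)\ell_f\ge\ell_f/3$ for all $t<T$.
\end{proof}

\end{document}
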